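# The Optimal Trade-off Between Output and Equivalence Queries in Active Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how output queries and equivalence queries can be traded against each other when learning a finite state machine with $n$ states, $k$ inputs and two outputs. Kruger, Garhewal and Vaandrager (2023) charge about $n/2$ output queries for an equivalence query, and prove that every learner then pays at least about $\frac14(k-1)n^2$. We allow an arbitrary charge $w$. For $1\le w=o(n)$ and $k=n^{o(1)}$, we prove that the optimal cost is $(1+o(1))(k-1)n\log n/\log\lambda_w$, where $\lambda_w>1$ solves $\lambda^{-1}+\lambda^{-w}=1$. For all $k$ and all $w\le n$, this formula is correct within a factor $2+o(1)$. At $w\approx n/2$ we raise the constant $\frac14$ to $\frac7{16}$, and show that it cannot exceed $\frac12$. For every real $\tau\ge1$ and $k=n^{o(1)}$, a learner that is allowed $\tau(k-1)n$ equivalence queries needs $n^{1+1/\tau+o(1)}$ output queries, and this many suffice. The lower bounds hold for all deterministic learners, even with adaptive output queries and hypotheses of any size.

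**Keywords:** active automata learning; Mealy machines; query complexity; lower bounds; trade-offs; approximate membership.

## 1. Introduction

In the framework of Angluin (1987), a *learner* identifies an unknown automaton by questioning a *teacher*. For finite state machines (FSMs, or Mealy machines) there are two kinds of questions. An *output query* asks for the response of the machine to a word. An *equivalence query* proposes a hypothesis, which the teacher either accepts or refutes with a counterexample. The algorithms of Rivest and Schapire (1993) and Vaandrager et al. (2022) use $\mathcal O(kn^2+n\log m)$ output queries and receive fewer than $n$ counterexamples. Here $n$ is the number of states, $k$ the number of inputs, and $m$ the length of the longest counterexample. At the other extreme, the halving algorithm (Littlestone, 1988) uses no output queries and $\mathcal O(kn\log n)$ equivalence queries. A lower bound therefore has to account for both resources together.

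Balcázar et al. (1997) proved a quadratic lower bound on a weighted sum of the two query counts. Kruger et al. (2023) strengthened it to
$$\sharp outp+\left(\lceil n/2\rceil-1\right)\cdot\sharp equiv\ \ge\ (k-1)\lfloor n/2\rfloor\left(\lceil n/2\rceil-1\right).\tag{1}$$
This inequality requires no output queries of a learner that may use $(k-1)n/2$ equivalence queries. A bound for the unweighted sum comes from the VC dimension of $n$-state automata. That dimension is $(k-1+o(1))n\log n$ for fixed $k$ (Ishigami and Tani, 1997), and the total number of queries is at least a constant multiple of it (Maass and Turán, 1992). Balcázar et al. (1994) and Bshouty et al. (1996) studied how far the number of equivalence queries can be pushed *below* $n$. None of these results says whether, for instance, $10kn$ equivalence queries allow a nearly linear number of output queries.

In this article we give an equivalence query an arbitrary weight $w\ge1$, and ask for the least possible value of $\sharp outp+w\cdot\sharp equiv$. Let $\lambda_w>1$ be the solution of $\lambda^{-1}+\lambda^{-w}=1$. Our results are these:

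1. For $w=o(n)$ and $k=n^{o(1)}$, and thus for every fixed alphabet, the optimum is
$$(1+o(1))\cdot\frac{(k-1)\,n\log n}{\log\lambda_w}.$$
For all $k\ge2$ and $w\le n$, the optimum is within a factor $2+o(1)$ of this value.
2. At the weight used in (1), we improve the lower bound by a factor $\frac74-o(1)$. A further improvement can gain at most a factor $\frac87+o(1)$.
3. For $k=n^{o(1)}$ and a budget of $\tau(k-1)n$ equivalence queries, the optimal number of output queries is $n^{1+1/\tau+o(1)}$ for every real $\tau\ge1$. For $\tau<1$ it is $\Omega(kn^2)$.

The new contribution lies in the lower bounds. The upper bounds come from a known generalization of the halving algorithm. Our results show that, in the range of item 1, no learner can exploit the structure of automata to beat this generic algorithm by even a constant factor.

Section 2 fixes the model. Section 3 states three lower bounds and explains their constructions. Section 4 compares them with the upper bound and derives the main results, Theorems 5 and 6. Section 5 lists what remains open. The proofs are in Appendix A.

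## 2. A Brief Introduction to Weighted Query Complexity

Our FSMs are deterministic and input complete. They have inputs $I=\{a_0,\dots,a_{k-1}\}$, with $k\ge2$, and outputs $\{0,1\}$. We abbreviate $a=a_0$ and $b=a_1$. An FSM *accepts* a nonempty word if its last output on that word is 1, and *rejects* it otherwise. The response to a word thus tells exactly which of its prefixes are accepted. We write $\log$ for the logarithm to base 2.

The target is an FSM with at most $n$ states, and the learner knows $n$ and $I$. A *learning algorithm* $L$ maps the transcript of earlier queries and replies to its next query. We place no limit on its computation time or on the size of its hypotheses. An output query is either *preset*, that is, a word, or *adaptive*, that is, a finite decision tree that chooses each input after seeing the preceding outputs. A counterexample is supplied together with the response of the target. A run ends when an equivalence query is answered YES.

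As in Kruger et al. (2023), $\sharp outp(L,n,k)$ is the worst-case number of output queries over all targets and teachers. Likewise, $\sharp equiv(L,n,k)$ is the worst-case number of equivalence queries answered NO. For real $w\ge1$ we define
$$C(n,k,w)=\min_L\ \big(\sharp outp(L,n,k)+w\cdot\sharp equiv(L,n,k)\big).$$

A small example shows why different weights call for different targets. Suppose that one transition leads to one of 16 states, and that a query can only check a single guess for this state. The learner finds the state with 15 output queries or with one counterexample. Now name the 16 states by two digits in base 4, and suppose that a query can only check a guess for one digit. Each digit costs three output queries or one counterexample. At $w=15$ the first design costs 15 and the second costs 6. At $w=3$ the first costs 3 and the second still costs 6. The teacher should therefore release information in portions whose size depends on $w$.

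All our lower bounds use the following three notions.

* **Adversaries.** The teacher may postpone the choice of a target. Suppose all replies in a finite transcript are correct for some FSM with at most $n$ states. Then the transcript begins a legal run, so it contains at most $\sharp outp(L,n,k)$ output queries and at most $\sharp equiv(L,n,k)$ counterexamples.
* **Tests.** Each construction comes with a prefix-free set of words, called *tests*, and its machines accept only tests. A test is *seen* if it is a prefix of a word executed in an output query or returned as a counterexample. Each query, adaptive or not, makes at most one new test seen. The responses in a transcript depend only on which of the seen tests are accepted.
* **Combs.** A *comb* of size $r\ge1$ is a path of $r$ states joined by $a$-transitions. Its other $(k-1)r+1$ transitions are its *exits*. We identify the exits with the words $a^ia_p$ (for $0\le i<r$ and $1\le p<k$) and $a^r$. These words form a prefix-free set. All transitions of a comb have output 0.

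## 3. Lower Bound Results

The machines used to prove (1) have unknown transitions from the first half of a path into the second half. Our first bound keeps this two-part design and replaces the second half by a shift register. Each exit of a comb loads a binary string into the register, and a test inspects one bit of that string. The teacher gives up a 0 for an output query and a 1 for an equivalence query.

Accordingly, we define the *weight* of a binary string as its number of zeros plus $w$ times its number of ones. Let $D(w,c)$ be one more than the number of binary strings of weight less than $c$, the empty string included. The growth rate $\lambda_w$ of this quantity is familiar from coding with unequal letter costs (Shannon, 1948).

**Theorem 1** *Let $w\ge1$ and $c>0$ be real. Then $D(w,c)\le\lambda_w^{c+w}$. For every learning algorithm $L$, every $n>D(w,c)$ and every $k\ge2$,*
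$$\sharp outp(L,n,k)+w\cdot\sharp equiv(L,n,k)\ \ge\ \big((k-1)(n-D(w,c))+1\big)\cdot c.$$

For $c=w=\lceil n/2\rceil-1$ we have $D(w,c)=\lceil n/2\rceil$, so Theorem 1 implies (1). The theorem is asymptotically optimal when $w=n^{o(1)}$.

For large $w$, a two-part design is wasteful, because each state serves only as a source or only as a target of unknown transitions. In our second construction almost every state plays both roles. A single query may now pass through many unknown transitions. To control this, the teacher keeps the machine deterministic in the backward direction as well, as in the zero-reversible automata of Angluin (1982). A rejected test then forbids at most one new transition at any time.

**Theorem 2** *For every learning algorithm $L$, every $n\ge1$, every $k\ge2$ and every real $w\ge1$,*
$$\sharp outp(L,n,k)+w\cdot\sharp equiv(L,n,k)\ \ge\ (k-1)\cdot w\cdot\left(n-\frac w4-3\lceil\sqrt n\,\rceil-1\right).$$

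For $w=\lceil n/2\rceil-1$ the right-hand side is $(\frac7{16}-o(1))(k-1)n^2$, whereas (1) gives $(\frac14-o(1))(k-1)n^2$.

The hardest weights are those in between. For $w=n^{2/3}$, a counterexample should reveal about $\frac23\log n$ bits, while a transition holds about $\log n$ bits. The teacher must therefore produce three counterexamples for every two unknown transitions. Theorems 1 and 2 do not achieve this, because each of their counterexamples is charged to a single transition.

Our third construction spreads every counterexample over many transitions. The teacher reveals random words of polylogarithmic length as positive counterexamples, and rejects all other words. Only afterwards does it look for a small machine that agrees with these replies. We show that a layered permutation automaton can act as an approximate membership filter, in the sense of Bloom (1970), of almost optimal size. It accepts $T$ random words and accepts any other given word with probability $\mathcal O(1/B)$, provided that $T\log B$ is slightly below $(k-1)n\log n$. The few false positives in the transcript are then removed with $o(n)$ extra states.

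The idea of building a filter by solving a system of hash equations appears in Dietzfelbinger and Pagh (2008) and Porat (2009), where the filter may use random access memory. Our filter has to be an automaton that reads its input once. The analysis draws on universal hashing (Carter and Wegman, 1979) and on the second moment argument of the leftover hash lemma (Impagliazzo et al., 1989). We combine these with the standard expansion of a likelihood ratio by degree.

**Theorem 3** *For every $\varepsilon>0$ there is an $n_0$ with the following property. Let $n\ge n_0$ and $2\le k\le n$, let $L$ be a learning algorithm, and put $Q=\sharp outp(L,n,k)+\sharp equiv(L,n,k)+1$. If $Q\le n^2/\log^{16}n$, then*
$$\big(\sharp equiv(L,n,k)+1\big)\cdot\log\left(2+\frac{Q\log^8n}{n}\right)\ \ge\ (1-\varepsilon)(k-1)\,n\log n.$$

## 4. Matching the Lower Bounds

Consider a learner that keeps the set of all targets consistent with the transcript. If some word splits this set evenly enough, the learner poses it as an output query. Otherwise it submits the majority vote as a hypothesis. This generalized halving algorithm goes back to Bshouty et al. (1996). Similar counting with two budgets is used for mistakes and abstentions by Sayedi et al. (2010) and Zhang and Chaudhuri (2016). We record the form that we need. For integers $M,E\ge0$, let
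$$\Phi(M,E)=\sum_{i=0}^{E}\binom{M+E}{i}.$$

**Theorem 4** *If $\log\Phi(M,E)\ge(k-1)n(\log n+5)$, then there is a learning algorithm $L$, using only preset output queries, with $\sharp outp(L,n,k)\le M$ and $\sharp equiv(L,n,k)\le E$.*

This upper bound is met by Theorem 1 for small weights, by Theorem 3 for intermediate weights, and by Theorem 2 for almost linear weights. Together they give our main result. All asymptotic notation refers to $n\to\infty$.

**Theorem 5** *Let $k=k(n)\ge2$ and $1\le w=w(n)\le n$, and put $G=(k-1)n\log n/\log\lambda_w$.*

1. *We have $(\frac12-o(1))\,G\le C(n,k,w)\le(1+o(1))\,G$.*
2. *If $w=o(n)$ and $k=n^{o(1)}$, then $C(n,k,w)=(1+o(1))\,G$.*
3. *The condition on $k$ in item 2 can be dropped if $w=n^{o(1)}$ or $w=n^{1-o(1)}$.*

Note that $\lambda_1=2$, and that $\log\lambda_w\sim(\log w)/w$ as $w\to\infty$. Table 1 lists some instances. The earlier bound in its second row is obtained by scaling (1).

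| Weight $w$ | Earlier lower bound | New lower bound | Upper bound |
|---|---|---|---|
| $1$ | $\Omega(kn\log n)$ | $(k-1)n\log n$ | $(k-1)n\log n$ |
| $n^\alpha$, $0<\alpha<1$ | $\frac12(k-1)n^{1+\alpha}$ | $\frac1\alpha(k-1)n^{1+\alpha}$ | $\frac1\alpha(k-1)n^{1+\alpha}$ |
| $\lceil n/2\rceil-1$ | $\frac14(k-1)n^2$ | $\frac7{16}(k-1)n^2$ | $\frac12(k-1)n^2$ |

Table 1: *Bounds on $C(n,k,w)$ for fixed $k$, up to factors $1+o(1)$.*

We may also fix a budget for the equivalence queries and minimize the number of output queries. Let $M_\tau(n,k)$ be the least value of $\sharp outp(L,n,k)$ among algorithms with $\sharp equiv(L,n,k)\le\tau(k-1)n$. Inequality (1) bounds this number only for $\tau<\frac12$. The next theorem shows that the quadratic bound persists up to $\tau=1$, and gives the exponent from there on.

**Theorem 6** *Let $\tau>0$ be a fixed real number and let $k=k(n)\ge2$.*

1. *If $\tau<1$, then $M_\tau(n,k)\ge((1-\tau)^2-o(1))(k-1)n^2$.*
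2. *If $\tau\ge1$ and $k=n^{o(1)}$, then $M_\tau(n,k)=n^{1+1/\tau+o(1)}$.*

**Discussion** Kruger et al. (2023) ask whether adaptive output queries improve the asymptotic complexity of learning. Our lower bounds permit adaptive queries, and the algorithm of Theorem 4 does not use them. In our model, adaptivity therefore saves at most a factor $2+o(1)$ for $w\le n$. It saves only a factor $1+o(1)$ in the ranges of items 2 and 3 of Theorem 5.

The algorithm of Theorem 4 is not efficient, and its hypotheses may be very large. Its role is to show how strong a lower bound for *every* learning algorithm can be.

If counterexamples come without their outputs, all lower bounds remain valid. The learner can recover the outputs with one output query per counterexample, which multiplies its cost by at most $1+1/w$. Theorem 6 is unaffected, and so is Theorem 5 when $w\to\infty$.

## 5. Conclusions and Future Work

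We determined the weighted query complexity of learning FSMs, including the leading constant, for all sublinear weights and all alphabets of size $n^{o(1)}$. We also found the optimal exponent for the number of output queries when $\tau(k-1)n$ equivalence queries are allowed, for every $\tau\ge1$.

Two gaps remain for $w\le n$. For linear weights we do not know the constant, and at $w\approx n/2$ it lies between $\frac7{16}$ and $\frac12$. For polynomially large alphabets and intermediate weights, a factor of at most 2 is left. Our adversaries choose the target after seeing the queries, so the proofs do not cover the expected cost of randomized learners. It would be interesting to know whether the same formula holds for them.

## Appendix A. Proofs

Throughout, $H=(k-1)n\log n$. In the proofs of Theorems 1–3 we write $M=\sharp outp(L,n,k)$ and $E=\sharp equiv(L,n,k)$. We may assume that both are finite.

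### Proof of Theorem 1

The strings of weight less than $c$ form a finite, nonempty, prefix-closed set. They are the inner nodes of a full binary tree with $D(w,c)$ leaves, and each leaf has weight less than $c+w$. Since $\lambda_w^{-1}+\lambda_w^{-w}=1$, the numbers $\lambda_w^{-\mathrm{weight}(x)}$ sum to 1 over the leaves $x$. Hence $D(w,c)\le\lambda_w^{c+w}$.

*The machines.* Call a finite set $S\subseteq\{0,1,2,\dots\}$ *admissible* if it is empty or
$$\max S+(w-1)(|S|-1)<c.$$
A nonempty set $S$ corresponds to the binary string of length $\max S$ that has its ones at the positions in $S\setminus\{\max S\}$, counted from 0. This correspondence is a bijection, and the left-hand side above is the weight of the string. So there are exactly $D(w,c)$ admissible sets. If $S$ is admissible, then so is its shift $S'=\{i-1\mid i\in S,\ i\ge1\}$.

A machine in our family consists of a comb of size $n-D(w,c)$, whose first state is initial, and one state for each admissible set.

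* Each exit $e$ of the comb leads to an admissible set $S_e$.
* In state $S$, input $a$ leads to $S'$ with output 0.
* In state $S$, every other input leads to $\emptyset$. The output is 1 if the input is $b$ and $0\in S$, and it is 0 otherwise.

The tests are the words $e\,a^ib$. Such a test is accepted if and only if $i\in S_e$.

*The teacher.* The teacher maintains a current machine, starting with $S_e=\emptyset$ for all $e$. Let $m_e$ be the number of seen tests $e\,a^ib$ with $i\notin S_e$. The *load* of $e$ is $m_e+w|S_e|$.

Output queries are answered according to the current machine. A hypothesis that is not equivalent to the current machine is refuted by a word on which the two differ. Now suppose the hypothesis is equivalent to the current machine. If all loads are at least $c$, the teacher says YES. Otherwise it picks an exit $e$ with load less than $c$, and the least $i$ for which $e\,a^ib$ is unseen. It adds $i$ to $S_e$ and returns $e\,a^ib$ as a counterexample.

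This step preserves all earlier replies, because the test was unseen. We check that it also preserves admissibility. Each earlier element of $S_e$ was the least unseen index when it was added, so $i$ exceeds all of them. Before the step there are $m_e+|S_e|$ seen tests starting with $e$, so $i\le m_e+|S_e|$. Hence
$$i+(w-1)|S_e|\le m_e+w|S_e|<c,$$
which says that $S_e\cup\{i\}$ is admissible.

*Counting.* The transcript is always correct for an FSM with $n$ states, so the run ends. At that point each of the $(k-1)(n-D(w,c))+1$ exits has load at least $c$. An output query raises the total load by at most 1, and a counterexample raises it by at most $w$. The total load is therefore at most $M+wE$. ∎

### Proof of Theorem 2

Let $R=\lceil\sqrt n\,\rceil$ and $N=n-2R-1$. If $N<1$ the claimed bound is negative, so assume $N\ge1$.

*The machines.* The states are $q_1,\dots,q_N$, $t_1,\dots,t_{2R}$ and a sink. The initial state is $q_1$. All machines contain the path
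$$q_1\xrightarrow{a/0}\cdots\xrightarrow{a/0}q_N\xrightarrow{a/0}t_1\xrightarrow{b/0}\cdots\xrightarrow{b/0}t_{2R}\xrightarrow{b/1}\text{sink}.$$
A machine is specified by partial injections $f_1,\dots,f_{k-1}$ on $\{1,\dots,N\}$. Whenever $f_p(i)=j$, there is a transition $q_i\xrightarrow{a_p/0}q_j$. We require the graph of $f_1$ to be a disjoint union of directed paths with at most $2R$ vertices each, where isolated vertices count as paths.

The transitions listed so far are called *proper*. All other transitions lead to the sink with output 0. For each input, every state has at most one outgoing and at most one incoming proper transition. The accepted words are exactly the labels of proper paths from $q_1$ to the sink.

Every accepted word ends in $b^{2R}$. By the condition on $f_1$, the word $b^{2R}$ takes every state to the sink. As tests we may therefore take the words that end in $b^{2R}$ and have no shorter prefix ending in $b^{2R}$.

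*Candidates.* A *candidate* for a machine is a triple $(p,i,j)$ such that $i$ is outside the domain of $f_p$ and $j$ is outside its image. For $p=1$ we also require that $i$ and $j$ lie on different paths, each with at most $R$ vertices. Adding a candidate, that is, setting $f_p(i)=j$, gives another machine in the family.

Let $y_p$ be the number of points outside the domain of $f_p$. For $p\ge2$ there are $y_p^2$ candidates. The graph of $f_1$ has $y_1$ paths. Since $N<R^2$, at most $R-1$ of them have more than $R$ vertices. If $y_1\ge R$, there are thus at least $(y_1-R+1)(y_1-R)$ candidates with $p=1$. In total, the number of candidates is at least
$$\sum_{p=1}^{k-1}\max(y_p-R,0)^2.\tag{2}$$

We claim that, for a rejected word $\sigma$, there is at most one candidate whose addition makes $\sigma$ accepted. Suppose $(p,i,j)$ is such a candidate. The new accepting path must use the new transition. Before its first use, the path follows old proper transitions. So if we read $\sigma$ forwards from $q_1$ along old proper transitions, we get stuck in $q_i$ on input $a_p$. This determines $p$ and $i$. After its last use of the new transition, the path again follows old proper transitions. So if we read $\sigma$ backwards from the sink along old proper transitions, we get stuck in $q_j$, which has no old incoming $a_p$-transition. Backward reading is deterministic, so this determines $j$. The claim follows.

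*The teacher.* The teacher starts with all $f_p$ empty. It answers output queries according to its current machine, and refutes hypotheses that are not equivalent to that machine. Call a candidate *blocked* if adding it would make a seen, rejected test accepted.

Suppose the hypothesis is equivalent to the current machine. If all candidates are blocked, the teacher says YES. Otherwise it adds an unblocked candidate $(p,i,j)$ and returns
$$a^{i-1}\,a_p\,a^{N-j+1}\,b^{2R}.$$
The old machine rejects this test and the new one accepts it. Accepted words stay accepted, and the rejected tests seen before this step stay rejected. So all replies are correct for the new machine.

*Counting.* The run ends, say after $T=\sum_p(N-y_p)\le E$ additions. At most $M+E-T$ seen tests are rejected, and by the claim each blocks at most one candidate. Since all candidates are blocked, $M+E-T$ is at least the sum in (2). Using $w\ge1$, we obtain
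$$M+wE\ \ge\ (M+E-T)+wT\ \ge\ \sum_{p=1}^{k-1}\Big(\max(y_p-R,0)^2+w(N-y_p)\Big).$$
For every real $z$ we have $\max(z,0)^2-wz\ge-w^2/4$. Taking $z=y_p-R$ shows that each summand is at least $w(N-R)-w^2/4$. Finally, $N-R=n-3R-1$. ∎

### Proof of Theorem 3

We may assume $\varepsilon<1$, and we put $\delta=\varepsilon/5$. Throughout, $n$ is sufficiently large in terms of $\varepsilon$, and all estimates are uniform in $k$ and $L$.

Let $T=E+1$, and let $B$ be the largest power of two that is at most $2+Q\log^8n/n$. Suppose the inequality of the theorem fails. Then
$$T\log B\le(1-5\delta)H.\tag{3}$$
We will construct a legal run in which $L$ exceeds $M$ output queries or $E$ counterexamples.

Put $\nu=\lceil\log n\rceil$, $\ell=\nu^4$ and $s=\nu^2$. Let $d=2^q$ be the power of two with $n/(4\nu^7)<d\le n/(2\nu^7)$, and let
$$r=\left\lfloor\frac{(1-\delta)n}{\ell d}\right\rfloor,\qquad\rho=(k-1)r+1.$$
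These choices give $\nu^3\le r\le4\nu^3$, $2\le B\le d$ and $T\le Q\le n^2$. They also give
$$\rho d\ell\log d\ \ge\ (1-\delta-o(1))H.\tag{4}$$

**Step 1: A family of hash functions and their machines.**

Let $\mathbb F$ be the field with $d$ elements, with a fixed basis over $\mathbb F_2$. A *tag* is a string of $\log B$ bits. Let $\varphi(y)$ consist of the first $\log B$ coordinates of $y\in\mathbb F$. Each tag has $d/B$ preimages under $\varphi$.

A *key* $X$ consists of a permutation $\pi_{j,c}$ of $\mathbb F$ for each *round* $j\in\{1,\dots,\ell\}$ and each of the $\rho$ exits $c$ of a comb of size $r$. A *message* is a sequence
$$u=(c_1,\psi_1,c_2,\psi_2,\dots,\psi_{\ell-1},c_\ell),$$
where each $c_j$ is an exit and each $\psi_j$ is an affine permutation $y\mapsto\beta y+\beta'$ of $\mathbb F$, with $\beta\ne0$. Starting from $x_0=0$, define
$$y_j=\pi_{j,c_j}(x_{j-1})\quad(1\le j\le\ell),\qquad x_j=\psi_j(y_j)\quad(1\le j<\ell),\qquad h_X(u)=\varphi(y_\ell).$$

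We encode a pair $(u,g)$ of a message and a tag as a word, writing $a$ and $b$ for the bits 0 and 1. Exits are words already. Fix a generator $\omega$ of the multiplicative group of $\mathbb F$. The map $y\mapsto\omega^iy+\beta'$, with $0\le i\le d-2$, is encoded by the $q$ bits of $i$ followed by the $q$ coordinates of $\beta'$. The tag comes last. This encoding is injective and its image is prefix-free. The encoded pairs are our tests, and we identify each pair with its encoding.

A test has length at most $\ell(r+2q)\le5\nu^7$. The number of tests is at least $2^\ell$ and at most $(\rho d^2)^\ell\le2^{4\nu^5}$.

For each key $X$ we build an FSM $\mathcal M_X$ that accepts exactly the tests $(u,h_X(u))$. It keeps the current field element in its state.

* For each round $j$ and each $x\in\mathbb F$, there is a comb of size $r$. Its exit $c$ passes the element $\pi_{j,c}(x)$ to the next stage. This takes $\ell dr$ states in total.
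* An affine map is applied bit by bit. The bit of value $2^t$ in the exponent, when set, multiplies the current element by $\omega^{2^t}$. A coordinate of $\beta'$, when set, adds a basis vector. The state stores the element, the position, and a flag that detects the forbidden exponent $d-1$, whose bits are all 1. This takes at most $4qd$ states per map.
* The tag is compared with $\varphi(y_\ell)$ bit by bit, using at most $qd$ states. If all bits match, the last transition outputs 1 and enters a sink.

Mismatches and malformed inputs lead to the sink, and all other outputs are 0. The number of states is at most
$$\ell dr+4\ell qd+1\ \le\ (1-\delta+o(1))n.\tag{5}$$

**Step 2: Properties of the hash functions.**

For keys $X,X'$ and a uniformly random message $u$, define
$$\gamma(X,X')=B\cdot\Pr_u[h_X(u)=h_{X'}(u)]-1.$$
Since $B\ge2$, we always have $|\gamma(X,X')|\le B-1$.

**Lemma 7** *Let $X$ and $X'$ be independent, uniformly random keys.*

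(a) *Let $u,v_1,\dots,v_t$ be messages, with $t\ge0$. Suppose that in some round the exit of $u$ differs from the exits of all the $v_i$. Then $h_X(u)$ is uniform and independent of $(h_X(v_1),\dots,h_X(v_t))$.*

(b) *Let $u\ne v$ be messages that have the same exit in every round. Then $\Pr[h_X(u)=g,\ h_X(v)=g']\le2/B^2$ for all tags $g,g'$.*

(c) *With probability at least $1-2^{-(1-4\delta)H}$, we have $|\gamma(X,X')|\le B\,\mathrm e^{-\delta^2\ell}$.*

*Proof.* For (a), let $j$ be the round in question and let $c$ be the exit of $u$ in that round. Fix all permutations of $X$ except $\pi_{j,c}$. This fixes every $h_X(v_i)$, as well as the value $x_{j-1}$ for $u$. The value $y_j$ for $u$ is then uniform, and $y_\ell$ is a bijective function of it. So $h_X(u)$ is uniform.

For (b) and (c) we track pairs of field elements. A distribution on $\mathbb F^2$ that is constant on the diagonal and constant off it can be written as
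$$P_\theta=\theta\cdot(\text{uniform on the diagonal})+(1-\theta)\cdot(\text{uniform on }\mathbb F^2).$$
Here $\theta=(dp-1)/(d-1)\in[-\frac1{d-1},1]$, where $p$ is the probability of the diagonal. The symmetric group and the affine group of $\mathbb F$ are both 2-transitive. So if we apply one independent, uniform element of either group to both components of a random pair, we obtain a distribution $P_\theta$ with the same $p$. We call this *mixing*.

Suppose a pair has distribution $P_\theta$, and we apply to its components two permutations that agree on a fraction $\alpha$ of $\mathbb F$. The results are equal with probability $\theta\alpha+(1-\theta)/d$. After mixing, the distribution is therefore $P_{\theta'}$ with
$$\theta'=\theta\cdot\frac{d\alpha-1}{d-1}.\tag{6}$$
The same holds if the two permutations are random and independent of the pair, with $\alpha$ their mean agreement. The factor in (6) has absolute value at most $\max(\alpha,\frac1{d-1})\le1$.

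For (b), follow the values $y_j$ for $u$ and $v$. After round 1 their joint distribution is $P_1$. Each further step applies the affine maps of $u$ and $v$, and then mixes by a common uniform permutation. In at least one step the two affine maps differ, so they agree in at most one point. The factor in (6) is then $0$ or $-\frac1{d-1}$. Hence the final distribution is $P_\theta$ with $|\theta|\le\frac1{d-1}$. The probability in question equals
$$\theta\cdot\frac{\mathbf 1[g=g']}{B}+\frac{1-\theta}{B^2}\ \le\ \frac{1+|\theta|(B-1)}{B^2}\ \le\ \frac2{B^2}.$$

For (c), first fix $X$ and $X'$. Let $\alpha_j$ be the fraction of pairs $(c,x)$ with $\pi_{j,c}(x)=\pi'_{j,c}(x)$. For a uniform message, follow the values $x_j$ under the two keys. Now the affine maps do the mixing. So these values have a distribution $P_{\theta_j}$, and for $2\le j\le\ell-1$ we obtain $\theta_j$ from $\theta_{j-1}$ by (6) with $\alpha=\alpha_j$. A pair that is uniform on $\mathbb F^2$ before the last round gives equal tags with probability exactly $1/B$. Therefore $|\gamma(X,X')|\le B|\theta_{\ell-1}|$. If at least $\delta\ell$ of the rounds $2,\dots,\ell-1$ have $\alpha_j\le1-\delta$, it follows that
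$$|\gamma(X,X')|\le B(1-\delta)^{\delta\ell}\le B\,\mathrm e^{-\delta^2\ell}.$$

Otherwise at least $(1-\delta)\ell-2$ rounds have $\alpha_j>1-\delta$. We bound the probability of this event for fixed $X$ and uniform $X'$. A uniform permutation agrees with a given one on $t$ given points with probability
$$(d-t)!/d!\le(d!)^{-t/d}\le(\mathrm e/d)^t.$$
Summing over the possible sets of agreeing pairs $(c,x)$ gives
$$\Pr[\alpha_j>1-\delta]\le2^{\rho d}(\mathrm e/d)^{(1-\delta)\rho d}\le\big(6\,d^{-(1-\delta)}\big)^{\rho d}.$$
The rounds are independent. Using (4), the probability of the event is at most
$$2^\ell\big(6\,d^{-(1-\delta)}\big)^{\rho d((1-\delta)\ell-2)}\ \le\ 2^{-((1-\delta)^3-o(1))H}\ \le\ 2^{-(1-4\delta)H}.\qquad∎$$

**Step 3: The machines form a filter.**

**Lemma 8** *Let $Z=(z_1,\dots,z_T)$ be a sequence of independent, uniformly random tests. Let $\mathcal X$ be the set of keys $X$ for which $\mathcal M_X$ accepts all of them. With probability $1-o(1)$, the set $\mathcal X$ is nonempty, and every test outside $Z$ is accepted by $\mathcal M_X$ for at most a fraction $4/B$ of the keys $X\in\mathcal X$.*

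*Proof.* Write $z_i=(u_i,g_i)$. For a test $z=(u,g)$, let
$$f_z(X)=\mathbf 1[h_X(u)=g],\qquad\xi_X(z)=Bf_z(X)-1.$$
Let $f$ be the constant function 1 or one of the functions $f_z$. With $X$ uniform over all keys, put
$$W(f)=B^T\,\mathbb E_X\big[f(X)\,\mathbf 1[X\in\mathcal X]\big]=\mathbb E_X\Big[f(X)\prod_{i=1}^T\big(1+\xi_X(z_i)\big)\Big].$$
The fraction that we have to bound is $W(f_z)/W(1)$. Expanding the product gives
$$W(f)=\sum_{S\subseteq\{1,\dots,T\}}W_S(f),\qquad W_S(f)=\mathbb E_X\Big[f(X)\prod_{i\in S}\xi_X(z_i)\Big].$$
Let $W_{\le}(f)$ be the sum of the terms with $|S|\le s$, and let $W_>(f)$ be the sum of the other terms.

*Large sets.* Fix $f$, independently of $Z$. For fixed keys and a uniform test $z$, we have
$$\mathbb E_z[\xi_X(z)]=0,\qquad\mathbb E_z[\xi_X(z)\xi_{X'}(z)]=\gamma(X,X').$$
The $z_i$ are independent, so products belonging to two different sets $S$ have mean zero. Hence
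$$\mathbb E_Z\big[W_>(f)^2\big]=\mathbb E_{X,X'}\Big[f(X)f(X')\sum_{t>s}\binom Tt\gamma(X,X')^t\Big].$$

If $(X,X')$ satisfies the bound in Lemma 7(c), then
$$T|\gamma(X,X')|\le n^3\mathrm e^{-\delta^2\nu^4}\le2^{-\delta^2\nu^4}\le\tfrac12.$$
In that case the inner sum has absolute value at most $\sum_{t>s}(T|\gamma|)^t\le2^{-\delta^2\nu^6}$. For every other pair of keys, its absolute value is at most $(1+|\gamma|)^T\le B^T$. By Lemma 7(c) and (3),
$$\mathbb E_Z\big[W_>(f)^2\big]\le2^{-\delta^2\nu^6}+2^{-(1-4\delta)H}B^T\le2^{-\delta^2\nu^6}+2^{-\delta H}.$$

There are at most $2^{4\nu^5}+1$ functions $f$. Moreover, $B\le n\le H$. Markov's inequality and a union bound show that, with probability $1-o(1)$,
$$|W_>(f)|\le\frac1{2B}\quad\text{for all }f\text{ simultaneously}.\tag{7}$$

*Small sets.* Let $m=\lceil\nu^2/2\rceil$. Two independent uniform messages have the same exit in at least $m$ rounds with probability at most
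$$\binom\ell m\rho^{-m}\le\Big(\frac{\mathrm e\ell}{m\rho}\Big)^m\le(2\mathrm e/\nu)^{\nu^2/2}.$$
There are at most $n^4$ pairs of indices. So, with probability $1-o(1)$,
$$\text{any two of }u_1,\dots,u_T\text{ have the same exit in fewer than }\ell/(2s)\text{ rounds}.\tag{8}$$

Fix $Z$ satisfying (7) and (8), and let $z=(v,g)$ be any test outside $Z$.

Suppose $2\le|S|\le s$, and choose distinct $i,i'\in S$. By (8), there are fewer than $2s\cdot\ell/(2s)=\ell$ rounds in which $u_i$ or $u_{i'}$ shares its exit with another message indexed by $S$. Take a round in which neither does. In this round the exit of $v$ differs from that of at least one of the two, say $u_i$. By Lemma 7(a), the factor $\xi_X(z_i)$ has mean zero and is independent of the product of the remaining factors. Thus $W_S(f_z)=W_S(1)=0$.

Lemma 7(a) also gives $W_{\{i\}}(1)=0$ for every $i$. Hence $W_\le(1)=1$.

In the same way, $W_\emptyset(f_z)=1/B$, and $W_{\{i\}}(f_z)=0$ unless $u_i$ and $v$ have the same exit in every round. By (8), there is at most one such index $i$. If there is none, then $W_\le(f_z)=1/B$. If there is one, then
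$$W_\le(f_z)=W_\emptyset(f_z)+W_{\{i\}}(f_z)=B\cdot\Pr_X[h_X(v)=g,\ h_X(u_i)=g_i].$$
For $v=u_i$ this is zero, because $z\ne z_i$ forces $g\ne g_i$. For $v\ne u_i$ it is at most $2/B$ by Lemma 7(b).

Together with (7), we obtain $W(1)\ge1-\frac1{2B}\ge\frac34$ and $W(f_z)\le\frac5{2B}$. So $\mathcal X$ is nonempty and $W(f_z)/W(1)\le4/B$. ∎

**Step 4: The teacher.**

Draw $Z$ as in Lemma 8. The teacher reveals $z_1,z_2,\dots$ in this order. When $t$ tests have been revealed, it uses an FSM $\mathcal N_t$ that accepts exactly $z_1,\dots,z_t$. This machine may have more than $n$ states, and we will replace it at the end.

* An output query is answered according to $\mathcal N_t$.
* A hypothesis that is not equivalent to $\mathcal N_t$ is refuted by the first word, in length-lexicographic order, on which the two differ. The response is that of $\mathcal N_t$.
* For a hypothesis that is equivalent to $\mathcal N_t$, the teacher reveals $z_{t+1}$ and returns it with the response of $\mathcal N_{t+1}$.

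We stop as soon as $M+1$ output queries or $E+1$ equivalence queries have been answered. This takes at most $Q$ queries and reveals at most $T$ tests.

Say that a *clash* occurs if, after some reply, a seen test equals a $z_i$ whose index has not yet been revealed. Conditional on the transcript so far, the unrevealed $z_i$ are uniform. Each query makes at most one new test seen, and there are at least $2^\ell$ tests. So a clash has probability at most $QT2^{-\ell}=o(1)$.

Fix $Z$ such that no clash occurs and the conclusion of Lemma 8 holds. The revealed tests are then distinct, so each returned response really differs from that of the hypothesis. Every seen test in $Z$ has always been reported as accepted. Every other seen test has always been reported as rejected.

There are at most $Q$ seen tests outside $Z$. By Lemma 8 and averaging, there is a key $X\in\mathcal X$ for which the set $A$ of those tests accepted by $\mathcal M_X$ satisfies
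$$|A|\le\frac{4Q}B\le\frac{8n}{\log^8n}.$$

If $A$ is nonempty, we modify $\mathcal M_X$ as follows. Add a new state $[\sigma]$ for each proper prefix $\sigma$ of a word in $A$, and make the state of the empty word initial. On input $a_p$, state $[\sigma]$ outputs 1 exactly when $\mathcal M_X$ accepts $\sigma a_p$ and $\sigma a_p\notin A$. It moves to $[\sigma a_p]$ if that state exists. Otherwise it moves to the state that $\mathcal M_X$ reaches on $\sigma a_p$.

The resulting FSM accepts the same words as $\mathcal M_X$, except for those in $A$. All replies in the transcript are therefore correct for it. We added at most $5\nu^7|A|=o(n)$ states, so by (5) it has at most $n$ states. The transcript thus begins a legal run with $M+1$ output queries or $E+1$ counterexamples. This contradicts the definition of $M$ and $E$. ∎

### Proof of Theorem 4

We first count the targets. There are $(2j)^{kj}$ FSMs on the states $1,\dots,j$ with initial state 1. Each minimal FSM with $j$ states occurs $(j-1)!$ times among them. Since $j!\ge(j/\mathrm e)^j$, the number of pairwise inequivalent targets is at most
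$$\sum_{j=1}^n\frac{(2j)^{kj}}{(j-1)!}\ \le\ n^2\,2^{kn}\,\mathrm e^n\,n^{(k-1)n}\ \le\ 2^{H+(k+3)n}\ \le\ 2^{(k-1)n(\log n+5)}.$$

Next, note that $\Phi(M,0)=1$ and $\Phi(0,E)=2^E$. For $M,E\ge1$, Pascal's rule gives
$$\Phi(M,E)=\Phi(M-1,E)+\Phi(M,E-1).$$

The learner keeps a set $V$ with one representative of each target that is consistent with the transcript. It maintains the invariant $|V|\le\Phi(M,E)$, where $M$ and $E$ now denote the remaining budgets. If $|V|=1$, it submits the remaining machine and receives YES. Otherwise $E\ge1$, and there are two cases.

1. Suppose that $M\ge1$, and that some word is accepted by at most $\Phi(M-1,E)$ members of $V$ and rejected by at most $\Phi(M-1,E)$ members. The learner poses this word as an output query. Every reply preserves the invariant.
2. Otherwise the learner submits an FSM that accepts exactly the words accepted by more than half of $V$. The product construction provides such an FSM. A counterexample, with its response, exhibits a prefix on which the target disagrees with this vote. If $M=0$, at most $|V|/2\le\Phi(0,E-1)$ machines remain. If $M\ge1$, then more than $\Phi(M-1,E)$ machines agree with the vote on this prefix, because case 1 does not apply. So fewer than $\Phi(M,E-1)$ remain.

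Every query that is not answered YES reduces one of the budgets, so the learner finishes within them. ∎

### Proof of Theorem 5

Write $\lambda=\lambda_w$, $\mu=\lambda^{-w}$ and $\kappa=\log(1/\mu)=w\log\lambda$. Then $G=Hw/\kappa$, $\mu\le\frac12$ and $\mu=(1-\mu)^w$. Bernoulli's inequality gives $\mu\ge1/(w+1)$. From $\mu\le\mathrm e^{-w\mu}$ we then get $w\mu\le\ln(1/\mu)\le\ln(w+1)$. Hence
$$\max\Big(1,\ \log\frac{w}{\ln(w+1)}\Big)\ \le\ \kappa\ \le\ \log(w+1).\tag{9}$$

*Upper bound.* The function
$$\Psi(x,y)=x\log\frac{x+y}x+y\log\frac{x+y}y$$
is increasing in both of its positive arguments. The standard entropy estimate for binomial coefficients states that
$$\log\binom{M+E}E\ge\Psi(M,E)-\log(M+E+1).$$

Fix $\varepsilon>0$. Choose $x,y>0$ with $y/(x+y)=\mu$ and $x+wy=(1+\varepsilon)G$. Then $x/(x+y)=1/\lambda$, so
$$\Psi(x,y)=(x+wy)\log\lambda=(1+\varepsilon)H.$$
Put $M=\lceil x\rceil$ and $E=\lceil y\rceil$. By (9) we have $G\le Hn$, so $\log(M+E+1)=o(H)$. Thus $\log\Phi(M,E)\ge(1+\varepsilon-o(1))H$, and Theorem 4 applies for large $n$. It gives
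$$C(n,k,w)\le(1+\varepsilon)G+w+1.$$
By (9), $w+1=o(G)$. As $\varepsilon$ was arbitrary, $C(n,k,w)\le(1+o(1))G$.

*Lower bounds.* Every sequence of values of $n$ has a subsequence along which $\log w/\log n$ converges. We may therefore assume that $\log w/\log n\to\alpha\in[0,1]$. By (9), also $\kappa/\log n\to\alpha$.

If $\alpha<1$, apply Theorem 1 with $c=(\log(n/\log n)-\kappa)/\log\lambda$, which is positive for large $n$. Then $D(w,c)\le\lambda^{c+w}=n/\log n$, and so
$$C(n,k,w)\ge(1-\alpha-o(1))\,G.\tag{10}$$
Since $(k-1)nw=G\kappa/\log n$, Theorem 2 gives, for every $\alpha$,
$$C(n,k,w)\ge\Big(\alpha\Big(1-\frac w{4n}\Big)-o(1)\Big)G.\tag{11}$$

If $\alpha<1$, then $w=o(n)$, and (10) and (11) give the factor $\max(\alpha,1-\alpha)\ge\frac12$. If $\alpha=1$, then (11) gives a factor of at least $\frac34$. This proves item 1. Item 3 is (10) with $\alpha=0$, and (11) with $\alpha=1$ and $w=o(n)$.

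For item 2 it remains to treat $0<\alpha<1$ and $k=n^{o(1)}$. Let $L$ attain $C(n,k,w)$. By the upper bound, the number $Q$ in Theorem 3 is at most $(1+o(1))G=n^{1+\alpha+o(1)}$. So Theorem 3 applies for every fixed $\varepsilon$ once $n$ is large, and it yields
$$\sharp equiv(L,n,k)+1\ \ge\ \frac{(1-o(1))H}{(\alpha+o(1))\log n}\ =\ (1-o(1))\frac H\kappa.$$
Multiplying by $w$, and using $w=o(G)$, we conclude that $C(n,k,w)\ge(1-o(1))G$. ∎

### Proof of Theorem 6

1. Apply Theorem 2 with $w=2(1-\tau)n$. Every algorithm within the budget satisfies
$$\sharp outp(L,n,k)\ \ge\ (k-1)\,w\Big((1-\tau)n-\frac w4-o(n)\Big)\ =\ \big((1-\tau)^2-o(1)\big)(k-1)n^2.$$

2. For the upper bound, fix $\alpha>1/\tau$. Let $E=\lfloor\tau(k-1)n\rfloor$ and $M=\lceil En^\alpha\rceil=n^{1+\alpha+o(1)}$. Then
$$\log\Phi(M,E)\ge E\log(M/E)\ge(\tau\alpha-o(1))H.$$
As $\tau\alpha>1$, Theorem 4 applies for large $n$. Hence $M_\tau(n,k)\le n^{1+\alpha+o(1)}$.

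   For the lower bound, fix $0<\alpha<1/\tau$, so that $\alpha<1$. Suppose $M_\tau(n,k)\le n^{1+\alpha}$ for infinitely many $n$. The corresponding algorithms have $Q\le n^{1+\alpha+o(1)}$, and Theorem 3 gives
$$\big(\tau(k-1)n+1\big)(\alpha+o(1))\log n\ \ge\ (1-o(1))(k-1)n\log n.$$
This contradicts $\tau\alpha<1$. Letting $\alpha$ tend to $1/\tau$ from both sides proves the claim. ∎
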